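# INDEPENDENCE WITHOUT SYMMETRIZATION FOR EXPONENTIALLY WEIGHTED CONSTRAINED *M*-ESTIMATES AND *S*-ESTIMATES

Claude

*Autonomous unpublished manuscript*

> Robust scatter matrices can report a correlation between variables that are independent but skewed. The standard remedy is to compute them from pairwise differences, and Nordhausen and Tyler have conjectured that this is necessary. We show that it is not. For $\rho(s)=1-e^{-s}$ and any breakdown parameter up to $1/2$, every global minimizer of the constrained $M$-problem or the $S$-problem has a block diagonal scatter matrix whenever the distribution has independent blocks. No moments, density, symmetry or unimodality are assumed, and an explicit inequality extends the result to sampled and contaminated distributions. Conversely, in each dimension $p\ge2$, this is the only nondecreasing $\rho$ with $\rho(0+)=0$ and $\rho(\infty)=1$ that has the property, up to a rescaling of $s$. For this $\rho$ we also show that all stationary points are diagonal when the components are independent with unimodal densities. If in addition each component $X_i$ is symmetric and $\log|X_i|$ has a log-concave density, the objective function has at most one local minimum.

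*Key words and phrases.* Breakdown point, independence property, independent component analysis, redescending $M$-estimates, Schur concavity.

## 1. Introduction and summary

The constrained $M$-estimates (CM-estimates) of Kent and Tyler (1996) are affine equivariant estimates of multivariate location and scatter. They can have breakdown point $1/2$ and still be tuned for efficiency. Their objective function is not convex, so it is hard to say what they estimate unless the distribution is highly symmetric. This paper treats distributions with independent components or blocks, with no symmetry at all.

Let $\rho$ be a function on $[0,\infty)$ such that

$$\rho \text{ is nondecreasing},\qquad \rho(0)=\rho(0+)=0,\qquad \rho(\infty)=1. \tag{1.1}$$

Fix $c\ge0$ and $0<\varepsilon<1$. For $X\sim F$ in $\mathbb R^p$, $p\ge2$, write $S=(X-\mu)^T\Sigma^{-1}(X-\mu)$. A "CM-solution at $F$" is a global minimizer, over $\mu\in\mathbb R^p$ and positive definite $\Sigma$, of

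$$L(\mu,\Sigma)=cE\{\rho(S)\}+\tfrac12\log\det\Sigma\qquad\text{subject to}\qquad E\{\rho(S)\}\le\varepsilon . \tag{1.2}$$

The choice $c=0$ gives the $S$-functionals studied by Davies (1987). For $\varepsilon\le1/2$ the asymptotic breakdown point is $\varepsilon$. If $\rho$ is continuous or $F$ has a density, solutions exist provided that

$$F(\Pi)<1-\varepsilon\quad\text{for every hyperplane }\Pi. \tag{1.3}$$

Tatsuoka and Tyler (2000) determined the solutions, up to a scale factor, for a class of Schur concave densities invariant under permutations and sign changes. Kent and Tyler (2001) studied the scale factor. They used

$$\rho(s)=1-e^{-s}, \tag{1.4}$$

which goes back to Dennis and Welsch (1976), because it turns the problem into one about Laplace transforms. We shall see that (1.4) is also singled out by a basic statistical requirement.

**DEFINITION 1.1.** A scatter functional has the "independence property" if it is diagonal whenever the components of $X$ are independent. It has the "block independence property" if it is block diagonal whenever $X$ consists of mutually independent blocks.

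These properties allow a robust scatter matrix to replace the covariance matrix in independent component analysis, and in regression with skewed errors. See Oja, Sirkiä and Eriksson (2006), Tyler, Critchley, Dümbgen and Oja (2009) and Nordhausen and Tyler (2015). The last paper shows by examples and simulation that the familiar robust functionals lack them.

The accepted remedy is symmetrization: the functional is applied to $X-X'$, where $X'$ is an independent copy of $X$. This is done by Dümbgen (1998), Sirkiä, Taskinen and Oja (2007) and Roelant, Van Aelst and Croux (2009), and it replaces $n$ observations by $n(n-1)/2$ differences. Nordhausen and Tyler [(2015), Section 3.2 of the preprint] ask whether any scatter functional with the independence property fails to be a function of pairwise differences, and conjecture that none does. Nonrobust exceptions can be built from third cumulants, so the substance of the question concerns robust functionals.

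Section 2 answers the question. For (1.4) and $\varepsilon\le1/2$, every CM-solution at every distribution with independent blocks is block diagonal. Moreover, not even the shape of $\Sigma$ is determined by the law of $X-X'$. The theorem is quantitative. Under (1.3), the sample correlations between blocks are $O_P(n^{-1/2}+\delta)$ when a fraction $\delta$ of the data is corrupted, whether or not the population solution is unique.

Section 3 proves the converse. Every other $\rho$ satisfying (1.1), apart from rescalings of (1.4), fails at smooth log-concave product distributions arbitrarily close to the normal. This covers the biweight and the minimum volume ellipsoid.

Section 4 concerns stationary points. Kent and Tyler (2001) described them under elliptical symmetry, and remarked that their argument did not appear to reach the Schur concave class. We treat the continuous, suitably monotone members of that class, and then independent unimodal components. Section 5 gives applications.

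Gaussian weights have been used for independent components before. Mollah, Eguchi and Minami (2007) and Chen, Hung, Komori, Huang and Eguchi (2013) whiten data by minimizing divergences that lead to such weights. Anderson, Goyal, Nandi and Rademacher (2015) use the fact that a spherical Gaussian weight preserves independence, after orthogonalizing by other means. This factorization explains why the estimating equations can have diagonal roots. However, the equations may have many roots, and the task here is to show that a global minimizer is never any of the others.

## 2. The main independence theorem

Partition $X=(X_1,X_2)$ into blocks of dimensions $p_1$ and $p_2$, and partition $\Sigma$ accordingly. Let $r(\Sigma)$ be the largest canonical correlation, that is, the spectral norm of $\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. We compare distributions in the affine invariant distance

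$$d(H,F)=\sup\big|H\{q_1\le0,\ q_2\le0\}-F\{q_1\le0,\ q_2\le0\}\big|,$$

where $q_1,q_2$ range over the polynomials of degree at most two.

**THEOREM 2.1.** *Let $\rho(s)=1-e^{-s}$, $c\ge0$ and $0<\varepsilon\le1/2$. Let $F$ be any distribution under which $X_1$ and $X_2$ are independent.*

(a) *Every CM-solution at $F$ has $\Sigma_{12}=0$.*

(b) *Let $H$ be any distribution, let $(\mu,\Sigma)$ be a CM-solution at $H$, and put $\psi=E_H(Se^{-S})$. Then $\psi>0$ and*

$$r(\Sigma)\le 2000\,\frac{p\log(p/\psi)}{\psi^{2}}\;d(H,F). \tag{2.1}$$

(c) *Suppose $F$ satisfies (1.3). There are $\eta_0>0$, $C<\infty$ and a compact parameter set $K$, depending on $F$, $c$ and $\varepsilon$, with the following property. If $d(H,F)\le\eta_0$, then CM-solutions at $H$ exist, lie in $K$, and satisfy $\|\Sigma_{12}\|\le C\,d(H,F)$.*

With more than two blocks, apply the theorem to each block and its complement. The quantity $\psi$ is known once the solution is, and it equals $p/(2c)$ when the constraint is inactive.

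We need two lemmas. The first collects standard facts, in a form that also serves in Section 3.

**LEMMA 2.1.** *Let $\rho$ satisfy (1.1). If $\rho$ is not continuous, consider only distributions $H$ that have a density.*

(a) *A CM-solution at $H$ minimizes $E_H\rho(S)$ among all pairs with the same value of $\det\Sigma$. For (1.4) it satisfies $\psi>0$ and*

$$E_H\{e^{-S}(X-\mu)\}=0,\qquad E_H\{e^{-S}(X-\mu)(X-\mu)^T\}=(\psi/p)\Sigma. \tag{2.2}$$

(b) *If $F$ satisfies (1.3), then for all $H$ with $d(H,F)$ sufficiently small, CM-solutions exist and lie in a fixed compact set.*

**PROOF.** Under the assumptions, $E_H\rho(S)$ is continuous in $(\mu,\Sigma)$.

(a) A pair with the same determinant and smaller $E_H\rho(S)$ is strictly feasible. It improves $L$ if $c>0$, and a slight contraction of it improves $L$ if $c=0$. Differentiation at fixed determinant now gives (2.2), with the constant found by taking a trace. If $\psi=0$, then $H$ is a point mass and $L$ has no minimum.

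(b) By (1.3) and compactness, there are $w>0$ and $0<\eta<\frac12\min(\varepsilon,1-\varepsilon)$ such that every slab of width $w$ has $F$-probability below $1-\varepsilon-2\eta$. Choose $M$ with $\rho(M)\ge\varepsilon/(\varepsilon+\eta)$.

Let $d(H,F)\le\eta$, and let $(\mu,\Sigma)$ be feasible at $H$. Markov's inequality gives $F(S\le M)\ge1-\varepsilon-2\eta$. The ellipsoid $\{S\le M\}$ therefore meets a fixed ball, and the eigenvalues of $\Sigma$ are bounded below. For a fixed large $t$, the pair $(0,tI)$ is feasible at all such $H$. Any pair with no larger value of $L$ has $\det\Sigma\le e^{2c}t^p$. These bounds confine the minimization to a compact set. ∎

The second lemma gives a condition under which a Gaussian smoothing of an arbitrary distribution has a single highest peak.

**LEMMA 2.2.** *Let $Y$ be any random vector, and let $m^*$ maximize $G(m)=Ee^{-|Y-m|^2}$. Put $g=G(m^*)$ and $v=E\{|Y-m^*|^2e^{-|Y-m^*|^2}\}$. Then, for all $m$,*

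$$g-G(m)\ge(2g-1-v)\big(1-e^{-|m-m^*|^2}\big). \tag{2.3}$$

**PROOF.** Take $m^*=0$, so that $E(Ye^{-|Y|^2})=0$. With $x=|m||y|$ and $b=\sqrt2-1$,

$$e^{2m^Ty}-1-2m^Ty\le e^{2x}-1-2x\le(e^x-1+bx)^2\le\big(e^{|m|^2}-1\big)\big(e^{|y|^2}-1+|y|^2\big).$$

For the middle inequality, compare the coefficients of $x^k/k!$. Both are $4$ when $k=2$. For $k\ge3$ they are $2^k$ and $2^k-2+2bk$, and $bk>1$. The last inequality is the Cauchy–Schwarz inequality for the two power series on the right.

Set $y=Y$, multiply by $e^{-|Y|^2}$ and take expectations. This gives

$$e^{|m|^2}G(m)-g\le\big(e^{|m|^2}-1\big)(1-g+v),$$

which rearranges to (2.3). ∎

**PROOF OF THEOREM 2.1.** Part (a) is the case $H=F$ of (b), so we begin with (b). Write $\eta=d(H,F)$. If $T\ge0$ and $q$ are polynomials of degree at most two with $|q|\le D(1+T)$, then

$$|(E_H-E_F)e^{-T}|\le\eta,\qquad |(E_H-E_F)(qe^{-T})|\le4D\eta. \tag{2.4}$$

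Both bounds follow from $e^{-T}=\int_0^\infty e^{-s}1\{T\le s\}\,ds$ and

$$q\,1\{T\le s\}=\int_0^{D(1+s)}\big[1\{q\ge a,\ T\le s\}-1\{q\le-a,\ T\le s\}\big]\,da .$$

Since $p\ge2$ and $\psi\le1/e$, the right side of (2.1) exceeds one unless

$$\sqrt\eta\le\psi/80\qquad\text{and}\qquad\eta\le\psi/(16p). \tag{2.5}$$

We therefore assume (2.5).

Label the blocks so that $p_2\le p_1$. After an affine change within each block, we may suppose that $\mu=0$, $\Sigma_{11}=I$ and $\Sigma_{22}-\Sigma_{21}\Sigma_{12}=I$. With $B=\Sigma_{21}$,

$$S=|X_1|^2+|X_2-BX_1|^2,\qquad \det\Sigma=1,\qquad r(\Sigma)\le\min(1,\|B\|).$$

Define $G,m^*,g,v$ as in Lemma 2.2 for $Y=X_2$ under $F$. Put

$$S_1=|X_1|^2,\qquad S_2=|X_2-m^*|^2,\qquad z=E_Fe^{-S_1},\qquad U=BX_1-m^*.$$

Let $D$ be the spectral norm of the matrix $[B,\,-m^*]$, and let $D_1=\min(1,D)$. Then $r(\Sigma)\le D_1$, and we may suppose $D>0$. By independence,

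$$\Delta:=E_F\big(e^{-S_1-S_2}-e^{-S}\big)=E_F\big[e^{-S_1}\{g-G(BX_1)\}\big]\ge0. \tag{2.6}$$

We bound $\Delta$ above and below.

*Step 1: the upper bound.* The form $S_1+S_2$ also belongs to a pair of determinant one. By Lemma 2.1(a),

$$\Delta\le(E_F-E_H)\big(e^{-S_1-S_2}-e^{-S}\big),$$

and the right side is at most $2\eta$.

Next put $T_t=S_1+|X_2-m^*-tU|^2$. Since $|U|\le D(1+S_1)^{1/2}$, we have $|\partial_tT_t|\le D(1+T_t)$. Also $e^{-S_1-S_2}-e^{-S}=\int_0^1(\partial_tT_t)e^{-T_t}dt$. By (2.4), the same right side is at most $4D\eta$. Hence

$$\Delta\le4\eta D_1. \tag{2.7}$$

*Step 2: the factor in Lemma 2.2.* We show that

$$2g-1-v\ge\psi/16. \tag{2.8}$$

Because $se^{-s}\le1-e^{-s}$, we have $v\le1-g$. If $g\ge3/4$, the left side of (2.8) is therefore at least $1/4$, which suffices.

Suppose $g<3/4$. We trade volume between the blocks. Let $\gamma=p_2/p_1\le1$ and

$$\zeta(t)=E_F\exp\big(-e^{\gamma t}S_1-e^{-t}S_2\big).$$

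The corresponding scatter matrices all have determinant one. So Lemma 2.1(a), (2.4) and (2.6) give

$$\zeta(t)\le E_He^{-S}+\eta\le\zeta(0)+2\eta\qquad\text{for all }t.$$

Direct differentiation gives $\zeta''\ge-\sup_s se^{-s}\ge-1$. Taking $t=\zeta'(0)$ in Taylor's formula, we obtain $|\zeta'(0)|\le2\sqrt\eta$. Now $\zeta'(0)=zv-\gamma gE_F(S_1e^{-S_1})$ and $E_F(S_1e^{-S_1})\le1-z$. Therefore

$$zv\le\tfrac34(1-z)+2\sqrt\eta .$$

Feasibility and $\varepsilon\le1/2$ give $zg\ge E_Fe^{-S}\ge\frac12-\eta$. By (2.2),

$$1-z\ge E_H(1-e^{-S_1})-\eta\ge E_H(S_1e^{-S})-\eta=\frac{p_1\psi}{p}-\eta\ge\frac\psi2-\eta .$$

Combining these three bounds with (2.5),

$$z(2g-1-v)\ge\tfrac14(1-z)-2\eta-2\sqrt\eta\ge\frac\psi8-5\sqrt\eta\ge\frac\psi{16}.$$

Since $0<z\le1$, (2.8) follows.

*Step 3: the lower bound.* By (2.3), (2.6) and (2.8),

$$\Delta\ge\frac{\psi}{16}\,E_F\big\{e^{-S}\big(1-e^{-|U|^2}\big)\big\}.$$

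The component of $U$ along a leading left singular vector of $[B,\,-m^*]$ is $Dh$, where $h=\alpha^TX_1+\beta$ and $|\alpha|^2+\beta^2=1$. In particular $h^2\le1+S$. Equations (2.2) give

$$E_H(h^2e^{-S})=|\alpha|^2\psi/p+\beta^2E_He^{-S}\ge\psi/p.$$

Let $M=2\log(8p/\psi)$. On $\{S>M\}$ we have $h^2e^{-S}\le2e^{-M/2}=\psi/(4p)$. By (2.4) and (2.5), it follows that

$$E_F\big(h^2e^{-S}1\{S\le M\}\big)\ge\psi/(2p).$$

On $\{S\le M\}$, the inequality $1-e^{-x}\ge x/(1+x)$ gives $1-e^{-|U|^2}\ge D_1^2h^2/(2+M)$. Hence

$$\Delta\ge\frac{\psi^2D_1^2}{32\,p\,(2+M)}.$$

Together with (2.7), this yields $D_1\le128(2+M)p\,\eta/\psi^2$. Since $p/\psi\ge2e$, we have $2+M\le6\log(p/\psi)$. This proves (2.1).

For (c), take the compact set $K$ from Lemma 2.1(b). The function $E_F(Se^{-S})$ is continuous and positive on $K$. By (2.4), $\psi$ is then bounded away from zero when $d(H,F)$ is small, and (b) applies. ∎

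The next result shows that the solutions are not symmetrized functionals in disguise, even up to a scalar factor.

**PROPOSITION 2.1.** *Let $\rho$, $c$ and $\varepsilon$ be as in Theorem 2.1. There are distributions $F^+$ and $F^-$, with densities and with independent components, under which $X-X'$ has the same law. For some $b>1$, every CM-solution at $F^+$ has $\Sigma_{11}/\Sigma_{22}<b$, and every CM-solution at $F^-$ has $\Sigma_{11}/\Sigma_{22}>b$. Here $\Sigma_{11},\Sigma_{22}$ denote diagonal entries.*

**PROOF.** Let $A,A'$ be independent with law $(1-\alpha)N(0,\frac12)+\alpha N(R,\frac32)$. Under $F_R^\pm$, let the first coordinate be $A\pm A'$ and the others be independent standard normal variables. The two characteristic functions have the same modulus, so the laws of $X-X'$ agree.

Both distributions are within $2\alpha$ of $N_p(0,I)$. Fix $\alpha>0$ small enough for Lemma 2.1(b). The solutions are then diagonal and stay in a compact set as $R\to\infty$.

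The integrands in (2.2) vanish at infinity. Every limit of solutions therefore satisfies (2.2) with the law of the first coordinate replaced by the part that does not escape. That part is $(1-\alpha)^2N(0,1)$ for the plus sign, and $(1-\alpha)^2N(0,1)+\alpha^2N(0,3)$ for the minus sign.

In either case the first equation forces $\mu=0$. Put $\lambda_i=1/\Sigma_{ii}$. The second equation gives $\lambda_1V_1=\lambda_2V_2$, where $V_i$ is the variance of coordinate $i$ after reweighting by $e^{-\lambda_ix^2}$. Such reweighting turns $N(0,s)$ into a multiple of $N(0,s/(1+2\lambda_is))$. Thus $\lambda_2/(1+2\lambda_2)$ equals $\lambda_1/(1+2\lambda_1)$ for the plus sign and exceeds it for the minus sign.

All limit points of $\Sigma_{11}/\Sigma_{22}$ consequently equal one in the first case and exceed one in the second. The sets of limit points are compact, so a sufficiently large $R$ proves the claim. ∎

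**COMMENTS.**

1. *Samples and outliers.* The sets defining $d$ form a Vapnik–Chervonenkis class of dimension $O(p^2)$. Hence $E\,d(F_n,F)\le C_0\,p/\sqrt n$ with an absolute constant $C_0$; see van der Vaart and Wellner (1996). Replacing a fraction $\delta$ of the observations adds at most $\delta$ to the distance. Under (1.3), therefore, $r(\hat\Sigma)=O_P(n^{-1/2}+\delta)$. No uniqueness assumption is needed, and $\hat\Sigma$ itself need not converge.

2. *Ties.* Under (1.3), the matrices $\Sigma$ occurring in CM-solutions form a compact set. Let $V(F)$ be the center of the smallest ball containing this set, in the affine invariant Riemannian metric. The center is unique and lies in every closed geodesically convex set containing the solutions; see Bridson and Haefliger [(1999), Chapter II.2]. Thus $V$ is a single-valued affine equivariant scatter functional. It has the block independence property by Theorem 2.1. By Proposition 2.1, its shape is not a function of the law of $X-X'$.

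3. *Scope.* The theorem concerns global minimizers and does not supply an algorithm for finding them. Other stationary points are considered in Section 4.

## 3. Characterization of the exponential ρ function

Let $\phi$ be the standard normal density. For $h\in C_c^\infty(0,\infty)$ and small $t\ge0$, let $F_{h,t}$ have independent components. The first two have density

$$\phi(x)\{1+t\,x\,h(x^2)\},$$

and the others have density $\phi$. For small $t$ these densities are smooth and log-concave.

**THEOREM 3.1.** *Fix $p\ge2$, $c\ge0$ and $0<\varepsilon<1$. Suppose that $\rho$ satisfies (1.1) and is not of the form $1-e^{-as}$ with $a>0$. Then there is an $h$ such that, for all sufficiently small $t>0$, CM-solutions at $F_{h,t}$ exist and none has a diagonal scatter matrix.*

No smoothness of $\rho$ is required. The proof reduces the statement to Maxwell's theorem: a rotation invariant random vector in the plane with independent coordinates is normal [Feller (1971), Section III.4].

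**PROOF.** Existence follows from Lemma 2.1(b). Suppose that for every $h$ there are diagonal solutions along some sequence $t\downarrow0$. We show that $\rho$ is exponential.

*Step 1: the estimating equations.* Regard $d\rho$ as a probability measure on $(0,\infty)$. Let $\omega_s$ be surface measure on $\{|y|^2=s\}$, and define

$$\nu=\int s^{-1/2}\omega_s\,d\rho(s).$$

Since $p\ge2$, the measure $\nu$ is locally finite, has at most polynomial growth and gives no mass to hyperplanes. For smooth rapidly decreasing $g$, the divergence theorem gives

$$\int\{1-\rho(|y|^2)\}\,\partial_jg(y)\,dy=\int y_jg(y)\,\nu(dy).$$

Let $(\mu,\operatorname{diag}(\sigma_i^2))$ be a solution at $F_{h,t}$. Write $g(y)=\prod g_i(y_i)$, where $g_i(y)$ is the $i$th marginal density evaluated at $\mu_i+\sigma_iy$. Translations, the shears $y_2\mapsto y_2+\beta y_1$ and the stretches $(y_1,y_2)\mapsto(e^\beta y_1,e^{-\beta}y_2)$ all preserve volume. Differentiating along them and using Lemma 2.1(a), we obtain

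$$\int y_jg\,d\nu=0\quad(1\le j\le p),\qquad \int y_1y_2\,g\,d\nu=0,\qquad\int(y_1^2-y_2^2)\,g\,d\nu=0. \tag{3.1}$$

*Step 2: the normal distribution.* When $t=0$, any solution can be made diagonal by a rotation. The odd part of $g_j$ has the sign of $-\mu_jy_j$, so (3.1) gives $\mu=0$. If $\sigma_1>\sigma_2$, interchanging $y_1$ and $y_2$ shows that the last integral in (3.1) is negative. The same applies to every pair of coordinates. All solutions therefore have the form $(0,\sigma^2I)$.

The function $\sigma\mapsto L(0,\sigma^2I)$ is real analytic and nonconstant. By compactness, the optimal values of $\sigma$ form a finite set $\mathscr S$.

As $t\to0$, the objective and the constraint function converge uniformly. Every feasible pair at $t=0$ is a limit of strictly feasible pairs, obtained by inflating $\Sigma$. Limits of solutions are therefore solutions. Passing to a subsequence, we may assume that $\mu\to0$ and that every $\sigma_i$ tends to the same $\sigma\in\mathscr S$.

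*Step 3: the second order term.* Put $k(x)=x\phi(x)h(x^2)$. For $i=1,2$, and with $x=\sigma_iy$, the odd part of $g_i$ is

$$g_i^o(y)=\frac{\mu_i}2\int_{-1}^1\phi'(x+\beta\mu_i)\,d\beta+\frac t2\{k(x+\mu_i)+k(x-\mu_i)\}. \tag{3.2}$$

The measure $\nu$ is invariant under sign changes. We may thus replace $g_j$ by $g_j^o$ in the first equation of (3.1), and replace both $g_1$ and $g_2$ by their odd parts in the second.

Let $Q_\sigma$ be the law of $W=\sigma Y$, where $Y$ has law proportional to $e^{-\sigma^2|y|^2/2}\nu(dy)$. Gaussian tails justify dominated convergence in all the integrals. Substituting (3.2) in the first equation of (3.1), we find that for $i=1,2$,

$$\mu_i/t\to\alpha_\sigma(h):=\frac{E\{W_1^2h(W_1^2)\}}{E(W_1^2)}.$$

Hence $g_i^o(y)/t\to x\phi(x)\{h(x^2)-\alpha_\sigma(h)\}$ with $x=\sigma y$. Dividing the second equation of (3.1) by $t^2$ gives, in the limit,

$$J_\sigma(h):=E\Big[\prod_{i=1}^2W_i^2\{h(W_i^2)-\alpha_\sigma(h)\}\Big]=0. \tag{3.3}$$

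*Step 4: conclusion.* Each $J_\sigma$ is a quadratic form in $h$, and we have shown that $\prod_{\sigma\in\mathscr S}J_\sigma(h)=0$ for every $h$. A finite product of nonzero quadratic forms cannot vanish identically. So there is one $\sigma$ for which (3.3) holds for all $h$.

By polarization, $E\{\xi_1(W_1^2)\xi_2(W_2^2)\}=0$ whenever $\xi_1,\xi_2\in C_c^\infty(0,\infty)$ and both factors have mean zero. Since $W_1\ne0$ almost surely, these functions are dense among the square integrable functions of mean zero. Thus $W_1^2$ and $W_2^2$ are independent. By sign symmetry, so are $W_1$ and $W_2$.

Maxwell's theorem shows that $W_1$ is normal. As $Q_\sigma$ is spherical, $W$ is normal, and $|Y|^2$ is a multiple of a $\chi_p^2$ variable. But the law of $|Y|^2$ is proportional to $s^{p/2-1}e^{-\sigma^2s/2}d\rho(s)$. Therefore $d\rho(s)\propto e^{-as}ds$, and (1.1) gives $\rho(s)=1-e^{-as}$ with $a>0$. ∎

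## 4. Stationary points without elliptical symmetry

In this section $\rho$ is absolutely continuous, $u=2\rho'$, and both $s^{1/2}u(s)$ and $su(s)$ are bounded. We study all solutions of

$$E\{u(S)(X-\mu)\}=0,\qquad E\{u(S)(X-\mu)(X-\mu)^T\}=\tau\Sigma\quad\text{for some scalar }\tau. \tag{4.1}$$

The stationary points of $L$ are those with $\tau=1/c$. Stationary points on the boundary of the constraint may have other values of $\tau$. From now on $X_i$ denotes a single coordinate. By equivariance, the results extend to affine images of the stated distributions.

**PROPOSITION 4.1.** *Suppose $u>0$ on some interval $(0,s^*)$. Let $X$ have a continuous density $f$ that is invariant under permutations and sign changes, nonincreasing in each $|x_i|$, and strictly decreasing along rays from the origin. Suppose also that $f(e^{v_1},\dots,e^{v_p})$ is Schur concave in $v$. Then every solution of (4.1) has $\mu=0$ and $\Sigma\propto I$.*

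**PROPOSITION 4.2.** *Let $\rho(s)=1-e^{-s}$, and let the components of $X$ be independent with unimodal densities. Then every solution of (4.1) has $\Sigma$ diagonal, and $\mu_i$ is the unique stationary point of $m\mapsto E\exp\{-(X_i-m)^2/\Sigma_{ii}\}$.*

**THEOREM 4.1.** *In the setting of Proposition 4.2, suppose in addition that each $X_i$ is symmetric about zero and that $\log|X_i|$ has a log-concave density. Then there is a $c_0>0$ such that, over all $(\mu,\Sigma)$, the function $L$ has:*

(a) *no stationary point if $c<c_0$;*

(b) *exactly one stationary point, which is not a local minimum, if $c=c_0$;*

(c) *exactly two stationary points, a strict local minimum and a saddle point, if $c>c_0$.*

**COMMENTS.**

1. Proposition 4.1 identifies all stationary points for these densities. Tatsuoka and Tyler (2000) identified the global minimizers.

2. Proposition 4.2 allows skewed components with arbitrarily heavy tails. At such distributions, even a stationary point that is not optimal is diagonal.

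3. The trichotomy in Theorem 4.1 is the "regularity" of Kent and Tyler (2001). For independent components, they proved it along the ray $\mu=0$, $\Sigma\propto I$, with identically distributed components. Here it holds over the whole parameter space, and the components may differ. Any combination of symmetric log-concave densities and $t$ densities is allowed, with any degrees of freedom.

For the proofs, complete the square in the $i$th coordinate:

$$S=S_{-i}(X_{-i})+\lambda_i\{X_i-\ell_i(X_{-i})\}^2.$$

Here $X_{-i}$ omits $X_i$, $\lambda_i=(\Sigma^{-1})_{ii}$ and $\ell_i$ is affine. Since $\lambda_i(X_i-\ell_i)$ is the $i$th entry of $\Sigma^{-1}(X-\mu)$, equations (4.1) imply

$$E\{u(S)(X_i-\ell_i)\,k(X_{-i})\}=0\qquad\text{for every affine function }k. \tag{4.2}$$

The use made of (4.2) below is an infinitesimal form of Steiner symmetrization.

**PROOF OF PROPOSITION 4.1.** Take $k=\ell_i$ in (4.2), and pair the points $x_i=\ell_i\pm t$. Suppressing $x_{-i}$ in the argument of $f$, we obtain

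$$\int\!\!\int_0^\infty u(S_{-i}+\lambda_it^2)\,t\,\ell_i\,\{f(\ell_i+t)-f(\ell_i-t)\}\,dt\,dx_{-i}=0.$$

The integrand is nonpositive. So $f(\ell_i+t)=f(\ell_i-t)$ whenever $\ell_i\neq0$ and the two points lie in the ellipsoid $\{S<s^*\}$.

By monotonicity, $f$ is then constant for $\big||\ell_i|-t\big|\le|x_i|\le|\ell_i|+t$. These intervals overlap as $t$ varies, so $f$ is constant on the whole chord. By continuity, if $\ell_i\not\equiv0$, then $f$ is constant on every chord of the ellipsoid parallel to the $i$th axis.

Let $\mathscr I=\{i:\ell_i\not\equiv0\}$. For $j\notin\mathscr I$ we have $\mu_j=\ell_j(\mu_{-j})=0$. Thus $\mu$ lies in the coordinate subspace indexed by $\mathscr I$, and $f$ is constant near $\mu$ within that subspace. This contradicts strict decrease along rays unless $\mathscr I$ is empty. Hence $\mu=0$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$.

Suppose $\sigma_1>\sigma_2$. Substituting $x_i=\sigma_iy_i$ in (4.1) gives

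$$\int_{|y_1|>|y_2|}u(|y|^2)(y_1^2-y_2^2)\{f(\sigma_1y_1,\sigma_2y_2,\dots)-f(\sigma_1y_2,\sigma_2y_1,\dots)\}\,dy=0.$$

The expression in braces is nonpositive by Schur concavity, so it vanishes for $|y|^2<s^*$. Taking $y=te_1$ gives $f(\sigma_1te_1)=f(\sigma_2te_1)$, a contradiction. ∎

**PROOF OF PROPOSITION 4.2.** Let $G(m)=Ee^{-\lambda_i(X_i-m)^2}$. We first verify a strict form of the theorem of Ibragimov (1956). Translate $X_i$ so that zero is a mode. Its density is an integral of indicators of intervals $(a_r,b_r)$ with $a_r\le0\le b_r$. Hence

$$e^{\lambda_im^2}G'(m)=\int\big(e^{-\lambda_ia_r^2+2\lambda_ima_r}-e^{-\lambda_ib_r^2+2\lambda_imb_r}\big)\,dr,$$

which is strictly decreasing in $m$. So $G$ has exactly one stationary point $m^*$, and $(m-m^*)G'(m)<0$ for $m\neq m^*$.

Take $k=\ell_i-m^*$ in (4.2). By independence,

$$E\{e^{-S_{-i}}(\ell_i-m^*)G'(\ell_i)\}=0.$$

Thus $\ell_i(X_{-i})=m^*$ almost surely. Since $X_{-i}$ has a density, $\ell_i$ is the constant $m^*$. This holds for every $i$, which proves the result. ∎

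**PROOF OF THEOREM 4.1.** By Proposition 4.2, only $\mu=0$ and $\Sigma=\operatorname{diag}(e^{-t_i})$ need be considered. Define

$$\theta_i(t)=E\exp(-e^tX_i^2),\qquad\psi_i=-\theta_i',\qquad m_i=\psi_i/\theta_i,\qquad k_i=\psi_i'/\psi_i .$$

If $V$ is an independent standard exponential variable, then $\psi_i$ is the density of $\log V-\log X_i^2$. It is a convolution of log-concave densities, so it is log-concave. It is also positive and analytic, and hence $k_i$ is strictly decreasing.

From $-\psi_i(t)=\int_t^\infty k_i\psi_i<k_i(t)\theta_i(t)$ we get $m_i+k_i>0$. Thus $m_i'=m_i(m_i+k_i)>0$, and $m_i$ maps $\mathbb R$ increasingly onto an interval $(0,M_i)$.

Equations (4.1) say that the $m_i(t_i)$ have a common value $m$. Their solutions therefore form one curve, indexed by $0<m<M=\min_iM_i$. Along it, $\sum t_i$ increases from $-\infty$ to $\infty$. The stationary points of $L$ are given by

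$$\Psi(m):=m\prod_i\theta_i(t_i)=\frac1{2c}.$$

Since $\Psi\le\psi_i(t_i)$ for every $i$, the function $\Psi$ tends to zero at both ends of $(0,M)$. Moreover,

$$\frac{d\log\Psi}{d\log m}=1-\sum_{i=1}^p\frac{m}{m+k_i(t_i)}.$$

On the initial interval where all $k_i\ge0$, each summand is strictly increasing. Beyond that interval, one summand exceeds one and the rest are positive. So $\Psi$ increases strictly and then decreases strictly. The stated numbers of stationary points follow, with $c_0=1/(2\max\Psi)$.

It remains to classify these points. At each fixed determinant, $E\rho(S)$ attains its minimum, by the compactness argument of Lemma 2.1(b). A minimizer satisfies (4.1), so it is the unique point of the curve with that determinant. Along the curve,

$$dL=\big(c\Psi-\tfrac12\big)\,d\Big(\sum t_i\Big).$$

For $c=c_0$, the function $L$ is strictly decreasing along the curve, which gives (b). For $c>c_0$, the smaller root is a strict local minimum along the curve, and hence of $L$. The larger root is a strict local maximum along the curve and a strict minimum at fixed determinant, so it is a saddle point. ∎

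## 5. Regression and independent component analysis

Throughout this section, $\rho$ is given by (1.4) and $\varepsilon\le1/2$.

First let $Y=B^TX+e$, where $e$ is independent of $X$, and suppose that the joint law $F$ of $(X,Y)$ satisfies (1.3). The map $(X,Y)\mapsto(X,e)$ is linear. By equivariance and Theorem 2.1(c), every CM-solution at a distribution $H$ near $F$ satisfies

$$\|\Sigma_{XX}^{-1}\Sigma_{XY}-B\|\le C\,d(H,F).$$

The plug-in slope is thus Fisher consistent and $\sqrt n$-consistent, however skewed or heavy-tailed the predictors and the errors may be.

Next let $X=AY+b$, where $A$ is nonsingular and $Y$ has independent components. A CM-solution determines the unmixing matrix up to scalings and a rotation. To find the rotation, we combine the Gaussian damping of Anderson, Goyal, Nandi and Rademacher (2015) with the Hessian method of Yeredor (2000).

Given a CM-solution $(\mu,\Sigma)$ at $H$, put $Z=\Sigma^{-1/2}(X-\mu)$ and

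$$C_H(a)=\nabla_a^2\log E_H\exp(a^TZ-|Z|^2).$$

Let $\Gamma$ be an orthogonal matrix minimizing $\max_{|a|\le1}\|\operatorname{off}(\Gamma C_H(a)\Gamma^T)\|$, where "off" deletes the diagonal. Set $W=\Gamma\Sigma^{-1/2}$.

**COROLLARY 5.1.** *Suppose that at most one component of $Y$ is normal, and that none has an atom of mass $1-\varepsilon$ or more. Let $F$ be the law of $X$. There are $\eta_0>0$ and $C<\infty$ such that, whenever $d(H,F)\le\eta_0$,*

$$\|WA-PD\|\le C\,d(H,F)$$

*for some signed permutation matrix $P$ and some diagonal matrix $D$ with diagonal entries in $[1/C,C]$.*

**PROOF.** By equivariance, take $A=I$ and $b=0$, and write $\eta=d(H,F)$. Conditioning on all but one coordinate shows that (1.3) holds. By Theorem 2.1(c), $(\mu,\Sigma)$ lies in a compact set and $\Sigma^{-1/2}=D+O(\eta)$, where $D=\operatorname{diag}(\Sigma_{ii}^{-1/2})$.

Let $C(a)$ be the Hessian defined as above from $F$ and $Z=D(X-\mu)$. By (2.4) and smooth dependence on the parameters, $C_H(a)=C(a)+O(\eta)$ uniformly in $|a|\le1$. By independence, $C(a)=\operatorname{diag}\{K_i''(a_i)\}$, where $K_i$ is the cumulant generating function of the reweighted $i$th component. Comparing $\Gamma$ with the identity matrix, we get $\operatorname{off}(\Gamma C(a)\Gamma^T)=O(\eta)$ for $|a|\le1$.

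If $K_i''$ is constant on $[-1,1]$, then the reweighted component is normal, and so is $Y_i$. For each nonnormal $Y_i$, compactness therefore bounds $\max_{|t|\le1}|K_i''(t)-K_i''(0)|$ away from zero. Since

$$C(te_i)-C(0)=\{K_i''(t)-K_i''(0)\}\,e_ie_i^T,$$

the $i$th column $\gamma_i$ of $\Gamma$ satisfies $\operatorname{off}(\gamma_i\gamma_i^T)=O(\eta)$. Its largest entry has modulus at least $p^{-1/2}$, so its other entries are $O(\eta)$. This holds for at least $p-1$ columns, and orthogonality determines the last up to sign. Hence $\Gamma=P+O(\eta)$. ∎

## REFERENCES

ANDERSON, J., GOYAL, N., NANDI, A. and RADEMACHER, L. (2015). Heavy-tailed independent component analysis. In *Proc. 56th IEEE Symposium on Foundations of Computer Science* 290–309.

BRIDSON, M. R. and HAEFLIGER, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

CHEN, P., HUNG, H., KOMORI, O., HUANG, S.-Y. and EGUCHI, S. (2013). Robust independent component analysis via minimum γ-divergence estimation. *IEEE J. Sel. Topics Signal Process.* **7** 614–624.

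DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DENNIS, J. E. and WELSCH, R. E. (1976). Techniques for nonlinear least squares and robust regression. In *Proceedings of the Statistical Computing Section* 83–87. Amer. Statist. Assoc., Washington, DC.

DÜMBGEN, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50** 471–491.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

IBRAGIMOV, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* **1** 255–260.

KENT, J. T. and TYLER, D. E. (1996). Constrained M-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

KENT, J. T. and TYLER, D. E. (2001). Regularity and uniqueness for constrained M-estimates and redescending M-estimates. *Ann. Statist.* **29** 252–265.

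MOLLAH, M. N. H., EGUCHI, S. and MINAMI, M. (2007). Robust prewhitening for ICA by minimizing β-divergence and its application to FastICA. *Neural Process. Lett.* **25** 91–110.

NORDHAUSEN, K. and TYLER, D. E. (2015). A cautionary note on robust covariance plug-in methods. *Biometrika* **102** 573–588. Preprint: arXiv:1404.0860.

OJA, H., SIRKIÄ, S. and ERIKSSON, J. (2006). Scatter matrices and independent component analysis. *Austrian J. Statist.* **35** 175–189.

ROELANT, E., VAN AELST, S. and CROUX, C. (2009). Multivariate generalized S-estimators. *J. Multivariate Anal.* **100** 876–887.

SIRKIÄ, S., TASKINEN, S. and OJA, H. (2007). Symmetrised M-estimators of multivariate scatter. *J. Multivariate Anal.* **98** 1611–1629.

TATSUOKA, K. S. and TYLER, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.

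TYLER, D. E., CRITCHLEY, F., DÜMBGEN, L. and OJA, H. (2009). Invariant co-ordinate selection. *J. Roy. Statist. Soc. Ser. B* **71** 549–592.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

YEREDOR, A. (2000). Blind source separation via the second characteristic function. *Signal Processing* **80** 897–902.
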